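# Put It to a Vote: A Short Proof of the Query Bound for Learning Symbolic Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*—Argyros, Stais, Kiayias and Keromytis state that symbolic automata with $t$-learnable guards can be learned with $O(n(\log m+n)t(k))$ membership and equivalence queries. Here $n$ is the number of states, $k$ is the maximum outdegree and $m$ is the maximum length of a counterexample. We give a short, self-contained proof based on weighted voting. It needs no observation table, distinguishing strings or binary search, and it yields the stronger bound $O(n\,t(k)\log(2mn))$ with equivalence queries alone. We also give an example in which the original algorithm exceeds the stated bound, so the new proof closes a gap in the published one.**

## I. Introduction

Filters for web applications read strings over alphabets that are too large to examine one symbol at a time. Symbolic finite automata (SFAs) describe such filters compactly by labelling transitions with predicates, called guards. The main theorem of Argyros et al. [1, Theorem 1] says that if the guards of a single state can be learned from few counterexamples, then the whole automaton can be learned from few queries.

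The difficulty is that a guard learner needs to be told the true destination of a transition, while a counterexample reveals only whether a whole string is accepted. The approach of [1], following [2], [3], recovers the missing information by experiments. It locates a faulty transition by binary search and identifies the destination with an observation table. It then distinguishes a wrong guard from a missing state.

We guess the missing information instead. Our learner keeps weighted candidate automata and submits their majority vote. A candidate that errs is replaced by all of its one-step corrections, which share half of its weight. The total weight falls geometrically, but one line of candidates always guesses correctly and loses weight only a bounded number of times. Comparing these two weights proves the theorem. This way of splitting and voting is due to Auer and Long [5], building on the weighted majority algorithm [4].

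### A. Limitations

The theorem of [1] bounds the number of queries, and so does ours. Our algorithm does not run in polynomial time, and its hypotheses can be very large. It is not a practical replacement for the implementation in [1].

Our hypotheses are product automata, so their guards are conjunctions of the given predicates. Under the usual definition of an SFA the predicates form a Boolean algebra [7], and such conjunctions are again predicates. We show that the theorem becomes false if hypotheses are confined to an arbitrary predicate family with no combinations allowed.

### B. Contributions

**A simpler proof:** We prove the theorem, with a better bound, from a one-paragraph lemma and a comparison of two weights. The proof invokes no outside result.

**A gap in the original argument:** We exhibit four-state targets for which the stated bound is $O(\log N)$ but the algorithm of [1] needs $\Omega(N)$ queries. The proof of the main theorem does not depend on this example.

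Both proofs appear in the appendix.

## II. Preliminaries

### A. Symbolic Finite State Automata

Write $[n]=\{1,\dots,n\}$. Let $\Sigma$ be an alphabet, possibly infinite, and let $\mathcal P$ be a family of predicates on $\Sigma$. A *guard set* is a finite set of predicates that partition $\Sigma$. When its predicates are given distinct labels, we identify it with the function that sends each symbol to its label.

An SFA has finitely many states, an initial state and a set of final states. Each state has a guard set, and each guard has a destination. Thus our SFAs are deterministic and complete.

We number the states of the target $M$ as $1,\dots,n$, with $1$ initial, and write $F$ for its final states. As in [1], the guards of $M$ belong to $\mathcal P$, and there is at most one transition from any state to any given state. The guard set of state $p$, labelled by destinations, is therefore a function $\delta_p:\Sigma\to[n]$.

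### B. Learning Model

A *membership query* asks whether $M$ accepts a given string. An *equivalence query* submits an automaton $H$. The oracle either confirms that $\mathcal L(H)=\mathcal L(M)$ or returns an arbitrary string on which the two disagree. As in [1, Section II-D], there is no restriction on the size of $H$. The guards of our hypotheses are finite conjunctions of members of $\mathcal P$, the empty conjunction being `true`.

## III. Learning Symbolic Automata

### A. Main Algorithm

The learner is given a procedure that proposes guards from labelled symbols. It is not given $n$, $k$, $m$ or $t$.

**Definition 1** (after [1, Definition 7])**.** A *guard generator* takes a finite sequence $R$ of samples $(b,q)$, where $b\in\Sigma$ and $q$ is a label. It returns a labelled guard set $g_R$ over $\mathcal P$ such that $g_R(b)=q$ for every sample. It reports failure if there is none.

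**Technical Description.** A *candidate* is a tuple $C=(r,F_C,R_1,\dots,R_r)$, where $F_C\subseteq[r]$ and each $R_p$ is a sequence of samples. We view $C$ as an SFA with states $[r]$, initial state $1$ and final states $F_C$. On reading $b$ in state $p$, it moves to $g_{R_p}(b)$. If the generator fails, or that label is not in $[r]$, it stays at $p$.

The learner keeps a finite list of candidates with positive weights, repetitions allowed. Their *vote* is the product automaton that runs them all in parallel. A tuple of states is final when the candidates that are in a final state hold at least half of the total weight.

**Processing Counterexamples.** The *children* of $C$ for a string $z$ are the candidates obtained by one of the following changes:

1. Add a state $r+1$, either final or non-final, with $R_{r+1}$ empty.
2. Choose $p,q\in[r]$ and a symbol $b$ of $z$, and append $(b,q)$ to $R_p$.

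There are at most $|z|r^2+2$ children.

**Algorithm 1.** Start with the two candidates that have one state and no samples, each with weight $1/2$. Then repeat:

1. Submit the vote $H$ as an equivalence query. If it is correct, return it.
2. Otherwise let $z$ be the counterexample. Replace each candidate that agrees with $H$ on $z$ by its children for $z$, and divide half of its weight equally among them.

To state the guarantee we need the assumption on the guards.

**Definition 2.** A *mistake sequence* for a labelled guard set $f$ is a sequence built from the empty one by repeatedly appending, to the current sequence $R$, a sample $(b,f(b))$ with $g_R(b)\ne f(b)$. A family $\mathcal G$ of guard sets over $\mathcal P$ is *$t$-learnable via counterexamples* if, for every labelled member of $\mathcal G$ with at most $k$ guards, all mistake sequences have length at most $t(k)$.

This is the condition of [1, Definition 8 and the paragraph after it]: once the generator has received $t(k)$ correctly labelled counterexamples, it returns $f$. The generator cannot fail on a mistake sequence, because $f$ itself is a valid answer. Also $t(k)\ge1$, because labels are arbitrary.

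**Theorem 1.** *Let $\mathcal G$ be $t$-learnable via counterexamples. Let $M$ be an SFA with $n$ states, maximum outdegree $k$ and guard sets in $\mathcal G$. Algorithm 1 terminates and returns an SFA equivalent to $M$. If all counterexamples have length at most $m$, where $m\ge1$, it makes at most*

$$1+n\,(t(k)+1)\log_{4/3}(2mn^2+4)$$

*equivalence queries and no membership queries.*

This number is $O(n\,t(k)\log(2mn))$, and hence $O(n(\log m+n)t(k))$. Taking $M$ to be the minimal target SFA gives [1, Theorem 1]. Over an effective Boolean algebra, the output can also be minimized without further queries [8].

### B. Regular Expression Filters

For filters, [1] takes $\mathcal P=2^\Sigma$ and considers guard sets in which every guard except one, the sink, has at most $l$ symbols. Let the generator give each sampled symbol its recorded label, and give all other symbols a most frequent label (any label if there are no samples).

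A mistake sequence never repeats a symbol, so it has at most $l(k-1)$ samples outside the sink. It has at most $l+1$ samples in the sink, because from then on the sink label is strictly the most frequent. We may therefore take $t(k)=lk+1$. Theorem 1 gives $O(nlk\log(2mn))$ queries, compared with $O(nlk(\log m+n))$ in [1].

### C. Restricting the Hypotheses

The algorithm of [1] submits the generator's guards without combining them. Such a learner cannot meet the bound in general.

**Theorem 2.** *For every $N\ge5$ there are a predicate family $\mathcal P$ and an $O(\log N)$-learnable family $\mathcal G$ with the following property. Every deterministic learner whose hypotheses have all their guards in $\mathcal P$ can be forced to make at least $N-3$ membership and equivalence queries. This holds for minimal targets with guard sets in $\mathcal G$ and with $n=4$, $k=3$ and $m=1$.*

The faulty step in [1, Appendix F] is the assertion that a pair $(b,s_j)$ read from the observation table is a counterexample for a guard set of the target. The table shows only that the experiments made so far do not separate the true destination from $s_j$. That destination may be an undiscovered state. The sample then carries the wrong label, and learnability gives no guarantee. Our proof applies learnability only to correctly labelled samples.

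## IV. Related Work

Query learning of automata with observation tables is due to Angluin [2], and the binary search on counterexamples to Rivest and Schapire [3]. After [1], Drews and D'Antoni [9] developed a table-based SFA learner parameterized by a partitioning function. Argyros and D'Antoni [10] gave the algorithm MAT\*, which runs a predicate learner for each pair of states. As tabulated in [11], it uses $O(n^3\mathcal E)$ equivalence queries and $O(n^4\mathcal M+n^4\mathcal E\log m)$ membership queries. Here $\mathcal E$ and $\mathcal M$ bound the corresponding queries needed to learn unions of target guards. These algorithms keep their hypotheses small, but their assumptions and bounds differ from those of Theorem 1.

Our method comes from online learning. Auer and Long [5] simulate missing feedback by splitting a learner into weighted copies, one for each possible answer, and our weight calculation follows their pattern. Geneson and Tang [6] use tuples of such copies to learn compositions of functions, which is the closest precedent for our candidates. What we add is the choice of candidates and children for SFAs. It lets a single guess account for a whole run, and it handles an unknown number of states.

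Doron-Arad, Mehalel and Mossel [12] obtain a related logarithmic dependence on the number of steps for learning an iterated next-token function, by counting branches of trees. Chase and Freitag [13] and Zhou [14] bound the query complexity of automata through the Littlestone and consistency dimensions. Like us, they count queries rather than time.

## V. Conclusions and Future Work

The query bound for symbolic automata follows from a weighted vote over guessed corrections, and membership queries are not needed for it. They do matter for running time, since even ordinary DFAs cannot be learned in polynomial time from equivalence queries alone [15]. It would be useful to know which guard families admit a polynomial-time learner that uses both kinds of query and meets the bound of [1].

## Appendix

### A. Proof of the Main Theorem

Call a candidate *sound* if $r\le n$, $F_C=F\cap[r]$, and each $R_p$ is a mistake sequence for $\delta_p$.

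**Lemma 1.** *A sound candidate $C$ that disagrees with $M$ on $z$ has a sound child for $z$.*

*Proof:* If $r<n$, add state $r+1$ and make it final exactly when $r+1\in F$. If $r=n$, then $C$ and $M$ have the same states, initial state and final states. Since they disagree on $z$, there are a state $p$ and a symbol $b$ of $z$ on which $C$ does not move to $\delta_p(b)$. As $\delta_p(b)\in[r]$, this implies $g_{R_p}(b)\ne\delta_p(b)$. Appending $(b,\delta_p(b))$ to $R_p$ therefore gives a sound child. ∎

*Proof (of Theorem 1):* The total weight starts at $1$. At each counterexample, the candidates that agree with the vote hold at least half of the total weight, and half of their weight is discarded. After $T$ counterexamples the total weight is thus at most $(3/4)^T$.

One of the two initial candidates is sound, and we follow it. Whenever the candidate we follow is replaced, it disagrees with $M$ on the counterexample, so Lemma 1 lets us pass to a sound child. Each such step adds one state or one sample. A sound candidate has at most $n$ states and at most $t(k)$ samples per state, so there are at most $D=n(t(k)+1)$ steps.

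In an infinite run, the weight we follow would eventually be a positive constant while the total weight tended to zero. Hence the algorithm terminates, which it does only with a correct hypothesis.

A sound candidate has at most $mn^2+2$ children, so each step divides the weight we follow by at most $2mn^2+4$. There are in fact at most $D-1$ steps, since the first state is present from the start, and the initial weight is $1/2$. This weight never exceeds the total, so

$$(2mn^2+4)^{-D}\le(3/4)^T.$$

Therefore $T\le D\log_{4/3}(2mn^2+4)$. One further query confirms the final hypothesis. ∎

### B. Proof of the Lower Bound

*Proof (of Theorem 2):* Let $\Sigma=[N]\cup\{\diamond\}$ and $J=\{2,\dots,N-1\}$. Let $\mathcal P$ consist of all subsets of $\Sigma$ except $\{\diamond\}$.

**The guard family.** A *pattern* is a tuple $\sigma=(\sigma_<,\sigma_=,\sigma_>,\sigma_\diamond)\in[3]^4$ that either is constant or has its first three entries distinct. There are $21$ patterns. For $j\in J$, let $c_{\sigma,j}$ send $\diamond$ to $\sigma_\diamond$, and send $x\in[N]$ to $\sigma_<$, $\sigma_=$ or $\sigma_>$ according as $x<j$, $x=j$ or $x>j$. Let $\mathcal G$ consist of the partitions of $\Sigma$ into the nonempty level sets of these maps. No level set equals $\{\diamond\}$.

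**The generator.** Number the labels in $R$ in order of first appearance. Let $V_\sigma$ be the set of $j\in J$ for which $c_{\sigma,j}$ agrees with the numbered samples. Choose a nonempty $V_\sigma$ and a median element $j$ of it. Return the level sets of $c_{\sigma,j}$ with the corresponding labels, using distinct fresh labels for numbers not yet seen. If every $V_\sigma$ is empty, return any valid answer, and fail only if there is none.

Along a mistake sequence for a labelled member of $\mathcal G$, the sets $V_\sigma$ only shrink. At least one stays nonempty, because the patterns are closed under permutations of $[3]$. At most three samples introduce a new label.

Any other sample, with symbol $x$, contradicts the chosen map $c_{\sigma,j}$. It shrinks $V_\sigma$ as follows:

- If $\sigma$ is constant or $x=\diamond$, it empties $V_\sigma$.
- If $x<j$, it removes every $j'\ge j$. If $x>j$, it removes every $j'\le j$.
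- If $x=j$ and $\sigma$ is not constant, it removes $j$ and everything on at least one side of $j$, because $\sigma_<\ne\sigma_>$.

In each case $V_\sigma$ loses at least half of its elements. A mistake sequence therefore has length at most $3+21(1+\log_2N)$.

**The targets.** For $j\in J$, let $M_j$ have initial state $s$, a single final state $a$, and the following transitions.

| State | $x<j$ | $x=j$ | $x>j$ | $\diamond$ |
|---|---|---|---|---|
| $s$ | $u$ | $a$ | $d$ | $a$ |
| $u$ | $u$ | $a$ | $d$ | $d$ |
| $a$ | $d$ | $d$ | $d$ | $d$ |
| $d$ | $d$ | $d$ | $d$ | $d$ |

All its guard sets lie in $\mathcal G$. Its states are reachable and are separated by the strings $\varepsilon$, $\diamond$ and $j$, so it is minimal. It accepts $\diamond$, and every other string it accepts ends in $j$. Hence every string other than $\diamond$ is accepted by at most one $M_j$.

**The adversary.** Answer a membership query positively exactly when the string is $\diamond$. If a hypothesis rejects $\diamond$, return $\diamond$ as the counterexample. Otherwise the guard it uses to read $\diamond$ from its initial state also contains some $x\in[N]$, since $\{\diamond\}\notin\mathcal P$. The hypothesis then accepts $x$. Return $x$, which is a counterexample for every $M_j$ with $j\ne x$.

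Each answer rules out at most one of the $N-2$ targets. After fewer than $N-3$ queries, at least two inequivalent targets remain consistent with all the answers, so the learner cannot yet identify the target. ∎

Enlarging $\mathcal P$ to $2^\Sigma$ does not rescue the algorithm of [1]. The generator can still avoid the guard $\{\diamond\}$ until its input contains every symbol, and that algorithm spends at least one query on each sample.
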